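# Which False Discovery Rate Procedures Can Declare Signs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some adaptive false discovery rate (FDR) procedures are known to keep their guarantee when every rejection is given the sign of its statistic. We ask whether this is a property of those procedures or of FDR control itself. For independent statistics and procedures that are valid against arbitrary alternatives, we give a necessary and sufficient condition, together with the sharp constant. Under monotone likelihood ratio, every such procedure based on two-sided $p$-values controls the directional FDR. For normal or $t$ statistics, every one of them can be run at twice the level when no effect is zero. The answer is different for procedures that see the signs: even in the normal model, there are valid ones whose rejections no rule can sign much better than a coin toss. When the effects are i.i.d. and not all of one sign, however, a single data-driven rule signs all valid procedures asymptotically.

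## 1 Introduction

Suppose that independent statistics $z_1,\dots,z_m$ measure real effects $\theta_1,\dots,\theta_m$, and that a procedure reports a set $\mathcal R\subseteq[m]\equiv\{1,\dots,m\}$ of effects as nonzero. Its false discovery rate (Benjamini and Hochberg, 1995) is
$$
\mathrm{FDR}\equiv\mathbb E\left[\frac{|\{i\in\mathcal R:\theta_i=0\}|}{1\vee|\mathcal R|}\right].
$$
In practice each reported effect also receives a sign $\hat s_i\in\{-1,1\}$, and the relevant error rate is then the *directional* FDR,
$$
\mathrm{FDR}_{\rm dir}\equiv\mathbb E\left[\frac{|\{i\in\mathcal R:\hat s_i\ne\operatorname{sgn}(\theta_i)\}|}{1\vee|\mathcal R|}\right].
$$
We write $\mathrm{FDR}_{\rm pure}\equiv\mathrm{FDR}_{\rm dir}-\mathrm{FDR}$ for the part due to nonzero effects. Unless stated otherwise, $\hat s_i=\operatorname{sgn}(z_i)$.

Guarantees for $\mathrm{FDR}_{\rm dir}$ have been obtained one method at a time. Benjamini and Yekutieli (2005) treated the BH procedure, which can be run at twice the target level when no effect is zero (see also Guo and Romano, 2015). Barber and Candès (2019) treated the knockoff filter, and Fithian and Lei (2022) conditional calibration. Leung and Tran (2024) used two separate martingale arguments to treat the adaptive procedure of Storey, Taylor and Siegmund (2004) and a data-masking procedure, ZDIRECT, under monotone likelihood ratio (MLR).

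For familywise errors and closed testing there are results for whole classes of procedures (Shaffer, 1980; Finner, 1999). The closest to our work is that of Heller and Solari (2024). They condition on the signs, after which the $p$-values of wrongly signed statistics are super-uniform. The same argument gives $\mathrm{FDR}_{\rm dir}$ control for any FDR procedure that tolerates super-uniform nulls. It does not cover procedures that need exactly uniform nulls, and it gives neither the factor of two nor a converse.

We ask when *every* FDR procedure can declare signs, and whether a better sign rule can rescue those that cannot. To our knowledge neither question has been studied. Section 2 answers the first by a necessary and sufficient condition on the law of a single statistic. Section 3 verifies it for two-sided $p$-values, where it extends the factor of two from BH to all valid procedures for normal and $t$ statistics. Section 4 answers the second question. No rescue is possible in general when the effects are fixed, but when they are i.i.d. one can measure signs from an estimated pivot instead of from zero.

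Our positive results use a random set of nulls, a device that appears in Barber and Candès (2019) and Leung and Tran (2024). Ours is drawn with external randomization. For normal two-sided $p$-values it is the set of "inactive" signals of McCullagh and Polson (2018) and Xiang, Ignatiadis and McCullagh (2024). That decomposition is theirs. What we add is that decompositions of this kind transfer finite-sample guarantees, and that they must exist whenever all guarantees transfer.

### 1.1 Notation and assumptions

We write $\Phi$ for the standard normal distribution function and $h^\pm$ for the positive and negative parts of $h$. When $\theta_i=\theta$, the statistic $z_i$ has distribution function $F_{i,\theta}$ and density $f_{i,\theta}>0$, jointly measurable in $\theta$ and $z$. We speak of a *common family* if these do not depend on $i$, and we drop $i$ when discussing one coordinate.

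**Assumption 1.** The $z_i$ are independent, and each $f_{i,0}$ is known and symmetric about zero.

**Assumption 2.** The ratio $r_{i,\theta}\equiv f_{i,\theta}/f_{i,0}$ is nondecreasing for $\theta>0$ and nonincreasing for $\theta<0$.

Assumption 1 is in force throughout. Assumption 2 follows from MLR and is used only where stated. Put
$$
u_i\equiv F_{i,0}(z_i),\qquad p_i\equiv2\min(u_i,1-u_i).
$$
Thus $u_i$ is equivalent to $z_i$ and has density $L_{i,\theta}\equiv r_{i,\theta}\circ F_{i,0}^{-1}$ on $(0,1)$, while $p_i$ is the two-sided $p$-value.

A procedure is a measurable map $\mathcal R(x,\xi)$, whose *input* $x=(x_i)_{i\in[m]}$ is either $(p_i)$ or $(u_i)$. The auxiliary variable $\xi$ has a fixed law and is independent of the data, so randomization is allowed. Inequalities between densities hold almost everywhere.

## 2 Directional control with an arbitrary FDR procedure

Most FDR theorems restrict the null inputs and leave the others free. To express this, let a *null class* $\mathcal N$ be a convex, $L^1$-closed set of densities on $(0,1)$ that contains the uniform density. Say that a law of $x$ *has null set* $H\subseteq[m]$ if the $x_i$ are independent, with densities in $\mathcal N$ for $i\in H$ and arbitrary densities for $i\notin H$. A procedure is *$\mathcal N$-valid at level $q$* if
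$$
\mathbb E\left[\frac{|\mathcal R\cap H|}{1\vee|\mathcal R|}\right]\le q
$$
for every $H$ and every law with null set $H$. No monotonicity or symmetry is required.

Let $g_\theta$ be the density of $x_i$, and let $w_\theta$ be its sub-density on the event $\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\theta)$. For $\theta>0$,
$$
\begin{aligned}
x_i=u_i:&\quad g_\theta=L_\theta,&& w_\theta=L_\theta\mathbf 1_{(0,1/2)},\\
x_i=p_i:&\quad g_\theta(p)=\tfrac12\{L_\theta(p/2)+L_\theta(1-p/2)\},&& w_\theta(p)=\tfrac12L_\theta(p/2).
\end{aligned}\tag{2.1}
$$
For $\theta<0$ the two halves of $(0,1)$ exchange roles. Given $\kappa>0$, the *sandwich condition* at $\theta\neq0$ is
$$
w_\theta/\kappa\ \le\ a\nu\ \le\ g_\theta\qquad\text{for some }a\in[0,1]\text{ and }\nu\in\mathcal N.\tag{2.2}
$$
It asks that the law of $x_i$ contain a null component large enough to cover the sign errors, up to the factor $\kappa$.

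**Theorem 2.1 (Sufficiency).** *Suppose that (2.2) holds at $\theta_i$ for every $i$ with $\theta_i\ne0$.*

*(a) Every procedure that is $\mathcal N$-valid at level $q$ satisfies*
$$
\mathrm{FDR}+\mathrm{FDR}_{\rm pure}/\kappa\le q .
$$
*Hence $\mathrm{FDR}_{\rm dir}\le(1\vee\kappa)q$, and $\mathrm{FDR}_{\rm dir}\le\kappa q$ if no effect is zero.*

*(b) Let $\kappa\le1$. Let the loss $\ell(H,x,\xi)\ge0$ be nondecreasing in $H$, with $\mathbb E\,\ell(H,x,\xi)\le q$ for every $H$ and every law with null set $H$. Then $\mathbb E\,\ell(\mathcal W,x,\xi)\le q$, where $\mathcal W\equiv\{i:\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\theta_i)\}$.*

Part (b) covers familywise error rates, exceedance probabilities of the false discovery proportion, and simultaneous bounds on the number of false discoveries. The next theorem shows that the condition cannot be weakened.

**Theorem 2.2 (Necessity).** *For a common family, suppose that (2.2) fails at some $\theta\ne0$.*

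*(a) For every sufficiently small $q$, there are an $m$ and a procedure, $\mathcal N$-valid at level $q$, with $\mathrm{FDR}_{\rm dir}>\kappa q$ at $(\theta,\dots,\theta)$.*

*(b) If $\kappa=1$, then for every $q\in(0,1)$ there are an $m$ and a procedure, $\mathcal N$-valid at level $q$, with $\mathrm{FDR}_{\rm dir}>q$ at $(\theta,\dots,\theta,0)$.*

*These procedures reject at most one hypothesis, so the same conclusions hold for the familywise error rate.*

Thus, for a common family and any given level, all valid procedures control $\mathrm{FDR}_{\rm dir}$ if and only if (2.2) holds with $\kappa=1$ at every $\theta\neq0$. Moreover, let $\kappa^*$ be the infimum of the $\kappa$ for which (2.2) holds at every $\theta\ne0$. Then
$$
\sup\ \mathrm{FDR}_{\rm dir}/q=\kappa^*,\tag{2.3}
$$
where the supremum is over $m$, $q$, valid procedures, and configurations without zeros.

Both theorems are proved in Appendix A. The proof of necessity finds a function $h$ that separates the null class from the functions lying between $w_\theta/\kappa$ and $g_\theta$. The offending procedure rejects where $h>0$ and estimates its false rejections from the observations where $h<0$. This is the design shared by Storey's estimator and data masking, so adaptive procedures of that kind are the critical case.

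## 3 Directional control with two-sided $p$-values

In this section the input is $(p_i)$. Let $\mathcal N_0$ consist of the uniform density alone, and let $\mathcal N_\uparrow$ consist of all nondecreasing densities. Validity for $\mathcal N_0$ is the weakest of our requirements, and any procedure that tolerates super-uniform nulls is $\mathcal N_\uparrow$-valid.

By (2.1), the sandwich condition for $\mathcal N_0$ holds at $\theta>0$ exactly when
$$
\kappa\ \ge\ \kappa_\theta\equiv\frac{\operatorname{ess\,sup}_{y>0}\ r_\theta(-y)}{\operatorname{ess\,inf}_{y>0}\ \{r_\theta(y)+r_\theta(-y)\}}.\tag{3.1}
$$
For $\theta<0$, the numerator has $r_\theta(y)$ instead. The constant in (2.3) is therefore $\kappa^*=\sup_{\theta\neq0}\kappa_\theta$.

**Theorem 3.1 (All $p$-value procedures can declare signs).** *Under Assumption 2, let a procedure be $\mathcal N_0$-valid at level $q$.*

*(a) For every configuration of effects, $\mathrm{FDR}_{\rm dir}\le q$.*

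*(b) Suppose in addition that each $z_i$ is $N(\theta_i,\sigma_i^2)$ or noncentral $t$ with noncentrality $\theta_i$, or else that the procedure is $\mathcal N_\uparrow$-valid at level $q$. Then*
$$
\mathrm{FDR}+2\,\mathrm{FDR}_{\rm pure}\le q.\tag{3.2}
$$

The proof is in Appendix B.1. Part (a) recovers the level-$q$ guarantee of Leung and Tran (2024, Theorem 2.1). The theorem applies equally to the procedures of Benjamini, Krieger and Yekutieli (2006) and Gavrilov, Benjamini and Sarkar (2009). It also applies to the interval-min-Storey procedures of Gao and Roquain (2026, Theorems 4.2 and 4.3), whose estimator is not monotone and whose guarantee assumes exactly uniform nulls.

Under (3.2), a procedure run at level $2q$ has $\mathrm{FDR}_{\rm dir}\le q$ when no effect is zero. Zeros can be allowed if the declarations are "$\theta_i>0$" and "$\theta_i\le0$". A rejected null is then misclassified with conditional probability $1/2$, so the error rate is $\mathrm{FDR}/2+\mathrm{FDR}_{\rm pure}\le q$ for every configuration.

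Leung and Tran compare adaptivity at level $q$ with BH at level $2q$ as competing ways to gain power. By (3.2) the two gains can be combined. Consider the procedure of Storey, Taylor and Siegmund (2004), run at level $2q$ with tuning parameter $\lambda\ge2q$. It rejects everything that it would reject at level $q$. Whenever its estimated null proportion is at most one, it also rejects everything that BH rejects at level $2q$.

The next result, proved in Appendix B.2, shows how the constant depends on the noise.

**Theorem 3.2 (Location families).** *Let $f_\theta(z)=f_0(z-\theta)$ with $f_0$ continuous, and take the null class $\mathcal N_0$.*

*(a) If $\kappa^*<\infty$, then $f_0(y)=O(e^{-cy})$ as $y\to\infty$ for some $c>0$.*

*(b) Let $f_0(z)\propto\exp(-|z|^\gamma)$. Then $\kappa^*=\infty$ for $0<\gamma<1$, $\kappa^*=1/2$ for $1\le\gamma\le2$, and $1/2<\kappa^*\le1$ for $\gamma>2$. Moreover, $\kappa^*\to1$ as $\gamma\to\infty$.*

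Within this family, the factor of two is available to all procedures precisely from the Laplace law to the normal law. In particular, MLR alone does not give (3.2). Part (a) complements the Cauchy counterexample of Shaffer (1980) for Holm's procedure: for any noise that fails to decay exponentially, the inflation is unbounded over valid procedures.

**Remark.** If $f_0$ is unimodal, another sign rule would not help. Flip the signs of the effects independently at random. The law of the $p$-values is unchanged, and the posterior favours $\operatorname{sgn}(z_i)$. So no rule has a smaller average $\mathrm{FDR}_{\rm dir}$ than $\operatorname{sgn}(z_i)$, whose $\mathrm{FDR}_{\rm dir}$ is the same for all flips.

## 4 Directional control with $z$-values

Procedures that see the signs can gain power from asymmetry among the effects (Sun and Cai, 2007). We now take the input to be $(u_i)$. Since $w_\theta=g_\theta$ on half of the unit interval, (2.2) fails for every $\kappa<1$, and there is no general factor of two.

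Let $\mathcal N_\wedge$ consist of the densities that are nondecreasing on $(0,1/2)$, nonincreasing on $(1/2,1)$, and give mass $1/2$ to each half. Such a null has a fair sign and a conservative magnitude.

**Theorem 4.1 (Declaring the observed sign).** *Fix $q\in(0,1)$.*

*(a) Under Assumption 2, every procedure that is $\mathcal N_\wedge$-valid at level $q$ has $\mathrm{FDR}_{\rm dir}\le q$.*

*(b) Let $f_\theta(z)=f_0(z-\theta)$ with $f_0$ continuous. All procedures that are $\mathcal N_0$-valid at level $q$ have $\mathrm{FDR}_{\rm dir}\le q$, for all $m$ and all effects, if and only if $f_0$ is a Laplace density.*

The proof is in Appendix C.1. ZDIRECT is the threshold-free AdaPT procedure applied to the $p_i$, with the signs as covariates. AdaPT controls the FDR for independent $p$-values whose null densities are nondecreasing (Lei and Fithian, 2018, Theorem 1 and Section 6.1). Conditioning on the signs therefore shows that ZDIRECT is $\mathcal N_\wedge$-valid, and part (a) recovers Theorem 3.1 of Leung and Tran (2024).

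Part (b) excludes the normal model, and a familiar procedure shows why. Apply Storey's procedure to the one-sided $p$-values $1-u_i$ when all effects equal a small $\theta>0$. If $\lambda$ is close enough to one and $m$ is large, the estimated null proportion is close to zero. Nearly everything is then rejected, although almost half of the $z_i$ are negative. In this example the fault lies with the sign rule, since every rejection should have been declared positive. It is natural to ask whether some sign rule always works.

### 4.1 Procedures that cannot be signed

A *sign rule* may now depend on all the data, on the procedure, and on further independent randomization.

**Theorem 4.2 (No sign rule works).** *Let $z_i\sim N(\theta_i,1)$ and $q,\varepsilon\in(0,1)$. For each description below, there are an $m$ and a non-randomized procedure of that description such that every sign rule has*
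$$
\mathrm{FDR}_{\rm dir}\ge1/2-\varepsilon
$$
*at some configuration without zeros.*

*(a) It is $\mathcal N_0$-valid at level $q$ and equivariant under permutations of the hypotheses.*

*(b) It is $\mathcal N_0$-valid at level $q$ and rejects either everything or nothing.*

*(c) It depends only on the two-sided $p$-values and has $\mathrm{FDR}\le q$ at every $(\theta_1,\dots,\theta_m)\in\mathbb R^m$.*

The proof is in Appendix C.2. Coin tossing gives $\mathrm{FDR}_{\rm dir}\le1/2$ at such configurations, so the constant $1/2$ cannot be increased. Each procedure certifies that its rejections are mostly nonzero, using evidence that says almost nothing about their signs. Part (c) shows that Theorem 3.1 needs validity against alternatives outside the normal model, even when the data are normal.

### 4.2 Moving the pivot

Now adopt the Bayesian formulation used by Leung and Tran (2024), with a common family and
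$$
\theta_1,\dots,\theta_m\overset{\text{i.i.d.}}{\sim}G .\tag{4.1}
$$
Here $\mathrm{FDR}_{\rm dir}$ also averages over the effects. The *oracle rule* declares the sign with the larger posterior probability, and errs with probability equal to the local false sign rate (Stephens, 2017). It requires knowledge of $G$. Algorithm 1 instead measures signs from the least crowded part of the histogram of the $u_i$.

> **Algorithm 1: Signs from an estimated pivot**
>
> **Input:** $u_1,\dots,u_m$ and a rejection set $\mathcal R$.
>
> 1. Put $K=1+\lceil m^{1/4}\rceil$. For $k\in[K]$, let $N_k$ count the $u_i$ in $I_k\equiv((k-1)/K,\,k/K]$.
> 2. Let $\hat k$ minimize $N_k\vee N_{k+1}$ over $1\le k<K$, taking the smallest minimizer.
>
> **Output:** For $i\in\mathcal R$, the sign $\hat s_i=1$ if $u_i>\hat k/K$, and $\hat s_i=-1$ otherwise.

**Theorem 4.3 (One sign rule for all procedures).** *Suppose that Assumption 2 and (4.1) hold.*

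*(a) With the oracle rule, every procedure that is $\mathcal N_0$-valid at level $q$ has $\mathrm{FDR}_{\rm dir}\le q$, for every $m$ and $G$.*

*(b) Suppose that $G$ gives positive mass to both $(-\infty,0]$ and $[0,\infty)$. With Algorithm 1,*
$$
\limsup_{m\to\infty}\ \sup_{\mathcal R}\ \mathrm{FDR}_{\rm dir}\le q,
$$
*where the supremum is over all procedures that are $\mathcal N_0$-valid at level $q$.*

Appendix C.3 contains the proof and a finite-sample bound.

**Remarks.** Algorithm 1 discards no rejections, and it uses neither $G$ nor the non-null densities. The i.i.d. assumption cannot be relaxed to exchangeability. The prior that proves Theorem 4.2(a) is the i.i.d. uniform law on $\{-\mu,\mu\}$, with $\mu$ fixed, conditioned only on exactly half of the effects being positive.

## 5 Discussion

Under independence, the sandwich condition decides whether FDR guarantees survive the declaration of signs. For two-sided $p$-values under MLR it always holds, so a new procedure that is valid against arbitrary alternatives needs no separate directional proof. For procedures that see the signs, validity under exact nulls is not enough, while validity under the conservative nulls of $\mathcal N_\wedge$ is.

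The procedures in Theorems 2.2 and 4.2 are built to mark the limits of a general theorem. They may need very large $m$, and they do not show that any method in current use misbehaves. Theorem 4.3(b) is uniform over procedures but pointwise in $G$, and we have not studied Algorithm 1 numerically. Independence cannot simply be dropped: fixed-sequence testing controls the familywise error rate under any dependence, but not its directional version (Grandhi, Guo and Romano, 2019).

One case left open is that of $\mathcal N_0$-valid procedures that are permutation equivariant and reject only the two tails of the $z$-values. We do not know whether, in the normal model, these can always be signed with $\mathrm{FDR}_{\rm dir}$ at most a constant multiple of $q$ at every fixed configuration.

## Appendix A: Additional content for Section 2

Throughout the appendices, $\psi_i\equiv\mathbf 1(i\in\mathcal R)/(1\vee|\mathcal R|)$.

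### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let the $x_i$ be independent with positive densities $g_i$. Suppose that $n_i\equiv a_i\nu_i\le g_i$, with $a_i\in[0,1]$ and $\nu_i\in\mathcal N$. Let $v_1,\dots,v_m$ be independent uniform variables, independent of $(x,\xi)$, and put*
$$
\mathcal H\equiv\{i:v_i\le n_i(x_i)/g_i(x_i)\}.
$$
*Given $\mathcal H=H$, the law of $x$ has null set $H$, and $\xi$ is independent of $x$ with its original law. Consequently, every procedure that is $\mathcal N$-valid at level $q$ satisfies*
$$
\mathbb E\sum_{i}\psi_i\,\frac{n_i(x_i)}{g_i(x_i)}\le q.\tag{A.1}
$$

*Proof.* The event $\{\mathcal H=H\}$ is an intersection of $m$ events, the $i$th of which involves only $(x_i,v_i)$. Conditioning on it preserves independence and the law of $\xi$. If the event has positive probability, the conditional density of $x_i$ is $\nu_i$ for $i\in H$ and $(g_i-n_i)/(1-a_i)$ otherwise.

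Validity now gives $\mathbb E[\sum_{i\in\mathcal H}\psi_i\mid\mathcal H]\le q$. Take expectations, and note that $\mathbb P(i\in\mathcal H\mid x,\xi)=n_i(x_i)/g_i(x_i)$. ∎

To prove the theorem, let $g_i$ and $w_i$ be the functions in (2.1) at $\theta_i$, and let $n_i$ be the middle term of (2.2). If $\theta_i=0$, set $n_i=w_i=g_i=1$. Given $(x,\xi)$, the events $\{i\in\mathcal W\}$ are independent, with probabilities $w_i(x_i)/g_i(x_i)$. Therefore
$$
\mathrm{FDR}+\frac{\mathrm{FDR}_{\rm pure}}{\kappa}
=\mathbb E\Bigg[\sum_{\theta_i=0}\psi_i+\sum_{\theta_i\ne0}\psi_i\frac{w_i(x_i)}{\kappa\,g_i(x_i)}\Bigg]
\le\mathbb E\sum_i\psi_i\frac{n_i(x_i)}{g_i(x_i)}\le q,
$$
which is (a).

For (b), put $\mathcal W'\equiv\{i:v_i\le w_i(x_i)/g_i(x_i)\}$. Then $(\mathcal W',x,\xi)$ has the same law as $(\mathcal W,x,\xi)$. Since $\kappa\le1$, we have $w_i\le n_i$, and so $\mathcal W'\subseteq\mathcal H$ almost surely. Monotonicity of $\ell$ and Lemma A.1 give
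$$
\mathbb E\,\ell(\mathcal W,x,\xi)\le\mathbb E\,\ell(\mathcal H,x,\xi)\le q.\qquad∎
$$

### A.2 Proof of Theorem 2.2

Write $g=g_\theta$ and $w=w_\theta$. We prove (a) in two cases.

*Case 1: the set $E\equiv\{w>\kappa g\}$ has positive measure.* With probability $q$, reject the first index with $x_i\in E$, if there is one. Otherwise reject nothing. This procedure is valid because it rejects with probability at most $q$. At $(\theta,\dots,\theta)$,
$$
\mathrm{FDR}_{\rm dir}=q\Big\{1-\Big(1-\int_Eg\Big)^m\Big\}\frac{\int_Ew}{\int_Eg},
$$
which exceeds $\kappa q$ for large $m$.

*Case 2: $w\le\kappa g$.* Consider the subsets of $L^1(0,1)$
$$
\mathcal I\equiv\{n:w/\kappa\le n\le g\},\qquad\mathcal C\equiv\{a\nu:a\ge0,\ \nu\in\mathcal N\}.
$$
The set $\mathcal I$ is nonempty, convex, closed and uniformly integrable. By the Dunford–Pettis theorem it is weakly compact.

The cone $\mathcal C$ is convex. It is also closed: if $a_k\nu_k\to n\neq0$, then $a_k\to\int n>0$ and $\nu_k\to n/\int n$, which lies in $\mathcal N$. Hence $\mathcal C$ is weakly closed.

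The two sets are disjoint, since (2.2) fails and $a\nu\le g$ forces $a\le1$. The Hahn–Banach theorem gives a measurable $h$ with $|h|\le1$ and
$$
\sup_{n\in\mathcal C}\int hn<\inf_{n\in\mathcal I}\int hn .
$$
The left side is zero because $\mathcal C$ is a cone. The right side equals $A/\kappa-B$, where $A\equiv\int h^+w$ and $B\equiv\int h^-g$. Thus $\int h\nu\le0$ for all $\nu\in\mathcal N$, and we may choose
$$
0\le B<b'<b<A/\kappa\le1 .
$$

Let $q\le b$ and $m\ge(b-b')^{-2}$, and put $\mathcal E\equiv\{\sum_{j=1}^mh^-(x_j)\le mb'\}$. Outside $\mathcal E$, reject nothing. On $\mathcal E$, reject the single index $i$ with probability $q\,h^+(x_i)/(mb)$, and reject nothing with the remaining probability. The rejection probabilities sum to at most one.

To check validity, take a law with null set $H$. On $\mathcal E$,
$$
\sum_{i\in H}h^+(x_i)\le mb'+\Big(\sum_{i\in H}h(x_i)\Big)^+ .
$$
The variables $h(x_i)$, $i\in H$, are independent, bounded by one in absolute value, and have nonpositive means. The last term therefore has expectation at most $\sqrt m$, and
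$$
\mathbb E\sum_{i\in H}\psi_i\le\frac{q\,(b'+m^{-1/2})}{b}\le q .
$$

At $(\theta,\dots,\theta)$, the law of large numbers and $B<b'$ give $\mathbb P(\mathcal E)\to1$. Hence
$$
\mathrm{FDR}_{\rm dir}=\frac qb\,\mathbb E\big[h^+(x_1)\mathbf 1(1\in\mathcal W)\mathbf 1_{\mathcal E}\big]\longrightarrow\frac{qA}b>\kappa q .
$$
This proves (a).

For (b), Case 1 cannot occur because $w\le g$. Take the procedure of Case 2 at level $b$, with $m$ so large that its $\mathrm{FDR}_{\rm dir}$ exceeds $b$. Add one more hypothesis, and choose $\eta>0$ with $\eta b\le q$ and $\eta\le1-q$. With probability $\eta$, run that procedure on the first $m$ inputs. With probability $q-\eta b$, reject the new hypothesis alone. Otherwise reject nothing.

The resulting procedure is valid at level $\eta b+(q-\eta b)=q$. Its $\mathrm{FDR}_{\rm dir}$ exceeds $q$ at $(\theta,\dots,\theta,0)$. ∎

## Appendix B: Additional content for Section 3

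### B.1 Proof of Theorem 3.1

By Theorem 2.1 it suffices to verify (2.2). We take $\theta>0$, the other case being its mirror image.

Since $L_\theta$ is nondecreasing, (2.1) gives
$$
w_\theta(p)\le\tfrac12L_\theta(1/2)\le\tfrac12L_\theta(1-p/2)\le g_\theta(p).
$$
This is (2.2) with $\kappa=1$, $\nu=1$ and $a=L_\theta(1/2)/2$, which proves (a).

For (b) we need $\kappa=1/2$. The function $2w_\theta(p)=L_\theta(p/2)$ is nondecreasing and at most $g_\theta(p)$. For the class $\mathcal N_\uparrow$ we may therefore take $a\nu=2w_\theta$.

For $\mathcal N_0$, the numerator of (3.1) is at most $r_\theta(0)$, so it is enough to show that
$$
r_\theta(y)+r_\theta(-y)\ge2r_\theta(0)\qquad\text{for all }y>0.\tag{B.1}
$$
For the normal family, the left side is $2r_\theta(0)\cosh(\theta y/\sigma^2)$.

The noncentral $t$ density with $d$ degrees of freedom is
$$
f_\theta(z)=C_d\,e^{-\theta^2/2}\int_0^\infty e^{\theta zs}\,s^d\,e^{-(d+z^2)s^2/2}\,ds .
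$$
Hence $r_\theta(z)=e^{-\theta^2/2}\,\mathbb E\exp(\theta Yz/\sqrt{d+z^2})$, where $Y>0$ and $Y^2\sim\chi^2_{d+1}$. The left side of (B.1) is then $2r_\theta(0)\,\mathbb E\cosh(\theta Yy/\sqrt{d+y^2})$. In both cases (B.1) follows from $\cosh\ge1$. ∎

### B.2 Proof of Theorem 3.2

By symmetry it is enough to consider $\theta>0$. By continuity, the essential extrema in (3.1) are ordinary extrema, and the denominator is at most $2r_\theta(0)$.

(a) If $\kappa^*<\infty$, then $r_\theta(-y)\le2\kappa^*r_\theta(0)$, that is,
$$
f_0(y+\theta)\le\frac{2\kappa^*f_0(\theta)}{f_0(0)}\,f_0(y)\qquad\text{for all }y\ge0 .
$$
Since $f_0$ is integrable, some $\theta>0$ makes the fraction at most $1/2$. Iterating the inequality gives exponential decay.

(b) The case $\gamma<1$ follows from (a). For $\gamma\ge1$ the density is log-concave, so Assumption 2 holds. The numerator of (3.1) is then $r_\theta(0)=e^{-\theta^\gamma}$, and $1/2\le\kappa_\theta\le1$. Moreover, $\kappa_\theta=1/2$ if and only if (B.1) holds.

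If $\gamma\le2$, concavity and subadditivity of $t\mapsto t^{\gamma/2}$ give
$$
|y-\theta|^\gamma+|y+\theta|^\gamma\le2(y^2+\theta^2)^{\gamma/2}\le2y^\gamma+2\theta^\gamma .
$$
This says that $r_\theta(y)r_\theta(-y)\ge r_\theta(0)^2$. The arithmetic–geometric mean inequality then gives (B.1).

If $\gamma>2$, put $k(t)\equiv e^{-|t|^\gamma}$. As $y\downarrow0$,
$$
r_\theta(y)+r_\theta(-y)=e^{y^\gamma}\{k(\theta-y)+k(\theta+y)\}=2r_\theta(0)+k''(\theta)y^2+o(y^2).
$$
Here $k''(\theta)=\gamma\theta^{\gamma-2}(\gamma\theta^\gamma-\gamma+1)k(\theta)$ is negative for small $\theta>0$, so (B.1) fails.

Finally, take $\theta=1/2$ and $y=3/4$. As $\gamma\to\infty$, we have $r_\theta(0)\to1$, $r_\theta(y)\to1$ and $r_\theta(-y)\to0$. Thus $\kappa_\theta\to1$. ∎

## Appendix C: Additional content for Section 4

### C.1 Proof of Theorem 4.1

Again take $\theta>0$.

(a) Put $a\equiv2\int_0^{1/2}L_\theta$, so that $a\le L_\theta(1/2)$, and let
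$$
n\equiv L_\theta\mathbf 1_{(0,1/2)}+a\mathbf 1_{(1/2,1)} .
$$
Then $w_\theta\le n\le L_\theta$ and $n/a\in\mathcal N_\wedge$. Theorem 2.1 applies with $\kappa=1$.

(b) By Theorems 2.1 and 2.2(b), the stated property is equivalent to (2.2) with $\kappa=1$ and $\nu=1$ at every $\theta\neq0$. By continuity, this means that $r_\theta$ is constant on $(-\infty,0]$ and no smaller elsewhere. Constancy gives
$$
f_0(y+\theta)f_0(0)=f_0(y)f_0(\theta)\qquad\text{for all }y,\theta\ge0 .
$$
So $\log\{f_0/f_0(0)\}$ is continuous and additive on $[0,\infty)$. By symmetry and integrability, $f_0(z)\propto e^{-c|z|}$ for some $c>0$.

Conversely, this density has $r_\theta(z)=e^{c(|z|-|z-\theta|)}\ge e^{-c\theta}$, with equality for $z\le0$. ∎

### C.2 Proof of Theorem 4.2

In each part we give a prior on finitely many configurations without zeros, under which every sign rule has average $\mathrm{FDR}_{\rm dir}$ at least $1/2-\varepsilon$.

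**Part (a).** Put $\mu\equiv64/(q^3\varepsilon)$ and $\delta\equiv\varepsilon/(8\mu)$. Let $\rho$ and $\rho_0$ be the probabilities of $[-\delta,\delta]$ under $N(\mu,1)$ and $N(0,1)$. Since $\cosh\ge1$, we have $\rho\ge e^{-\mu^2/2}\rho_0$. For a large even $m$, define
$$
D\equiv\{i:|z_i|\le\delta\},\qquad S\equiv|\{i:z_i>0\}|,\qquad t\equiv2\sqrt{m\Phi(-\mu)/\varepsilon}.
$$
Let $\mathcal R=D$ if $|D|\ge m\rho/2$ and $|S-m/2|\le t$. Otherwise let $\mathcal R=\emptyset$.

*Validity.* Take a law with null set $H$, and put $n_0\equiv qme^{-\mu^2/2}/2$. If $|H|\le n_0$, then
$$
\mathbb E\sum_{i\in H}\psi_i\le\frac{|H|\rho_0}{m\rho/2}\le q .
$$
Suppose instead that $|H|>n_0$. Given the non-null inputs, $S$ is a constant plus a $\mathrm{Binomial}(|H|,1/2)$ variable, whose atoms are at most $|H|^{-1/2}$. Using $2\Phi(-\mu)e^{\mu^2/2}\le1/\mu$, we obtain
$$
\mathbb P(\mathcal R\ne\emptyset)\le\frac{2t+1}{\sqrt{n_0}}\le\frac4{\sqrt{q\varepsilon\mu}}+\frac1{\sqrt{n_0}}=\frac q2+\frac1{\sqrt{n_0}},
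$$
which is at most $q$ for large $m$.

*Sign errors.* Let $\theta_i=\mu s_i$, where $s$ is uniform on the vectors in $\{-1,1\}^m$ with sum zero. Given $s$, the count $S$ has mean $m/2$ and variance at most $m\Phi(-\mu)$. Also given $s$, the indicators $\mathbf 1(i\in D)$ are i.i.d. $\mathrm{Bernoulli}(\rho)$. By Chebyshev's inequality,
$$
\mathbb P(\mathcal R=\emptyset)\le\frac\varepsilon4+\frac4{m\rho}\le\frac\varepsilon2
$$
for large $m$.

Put $e_i\equiv\mathbb E[s_i\mid z]$. Any declaration for $i$ is wrong with conditional probability at least $(1-|e_i|)/2$. The posterior of $s$ is proportional to $\exp(\mu\sum_is_iz_i)$ on the vectors with sum zero. Exchanging coordinates $i$ and $j$ gives
$$
\mathbb P(s_i=1,s_j=-1\mid z)=e^{2\mu(z_i-z_j)}\,\mathbb P(s_i=-1,s_j=1\mid z).
$$
Since $e_i-e_j$ is twice the difference of these two probabilities, for $i,j\in D$ we have
$$
|e_i-e_j|\le2\tanh(\mu|z_i-z_j|)\le4\mu\delta=\varepsilon/2 .
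$$
On $\{\mathcal R\neq\emptyset\}$, comparing $e_i$ with the average over $D$ shows that every $i\in\mathcal R$ satisfies
$$
|e_i|\le\frac\varepsilon2+\frac2{m\rho}\Big|\sum_{j\in D}e_j\Big| .
$$
Given $s$, the sum $\sum_{j\in D}s_j$ has mean zero and variance at most $m\rho$. Hence
$$
\mathbb E\Big|\sum_{j\in D}e_j\Big|\le\mathbb E\Big|\sum_{j\in D}s_j\Big|\le\sqrt{m\rho}.
$$
The average $\mathrm{FDR}_{\rm dir}$ is therefore at least
$$
\frac12\Big(1-\frac\varepsilon2-\frac\varepsilon2-\frac2{\sqrt{m\rho}}\Big),
$$
which is at least $1/2-\varepsilon$ for large $m$.

**Part (b).** Put $k\equiv\lceil3/q\rceil$ and $d\equiv\varepsilon/\{(k+1)\sqrt k\}$. Arrange $m=nk$ statistics in $n$ blocks, as $z_{bj}$ with $b\in[n]$ and $j\in[k]$. Choose $y$ so large that, with $\rho\equiv\Phi(-y)$,
$$
\frac{3k^2\,\Phi(-y-d/\sqrt2)}{q\rho}\le\frac\varepsilon2 .\tag{C.1}
$$
Let $N$ count the triples $(b,j,l)$ with $j<l$ and $z_{bl}-z_{bj}<-\sqrt2\,y$. Reject everything if $N\le nq\rho/6$, and nothing otherwise.

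*Validity.* Let $n_2$ be the number of blocks that contain at least two nulls. If $n_2\le nq/3$, the proportion of nulls is at most $1/k+q/3\le q$.

Otherwise, select one pair of nulls in each such block. These pairs contribute to $N$ a $\mathrm{Binomial}(n_2,\rho)$ variable with mean above $nq\rho/3$. By Chebyshev's inequality, the probability of rejecting is at most $12/(nq\rho)$, which is at most $q$ for large $n$.

*Sign errors.* Let $s_1,\dots,s_n$ be independent fair signs, and let $\theta_{bj}=d\{j+(k+1)s_b\}$, which has sign $s_b$. For $j<l$ we have $\theta_{bl}-\theta_{bj}\ge d$. Markov's inequality and (C.1) therefore give $\mathbb P(\mathcal R=\emptyset)\le\varepsilon/2$.

The two possible mean vectors of a block are at distance $2\varepsilon$, and the other blocks are independent of $s_b$. So any guess of $s_b$ is wrong with probability at least $\Phi(-\varepsilon)\ge1/2-\varepsilon/2$. Extend the sign rule arbitrarily to the event $\mathcal R=\emptyset$. The average $\mathrm{FDR}_{\rm dir}$ is at least the expected proportion of wrong guesses minus $\mathbb P(\mathcal R=\emptyset)$, and hence at least $1/2-\varepsilon$.

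**Part (c).** We use a cosine statistic of the kind employed by Jin (2008) to estimate the null proportion. Put $\omega\equiv\pi/\varepsilon$ and
$$
Q\equiv\frac1m\sum_{i=1}^m\big\{1+e^{\omega^2/2}\cos(\omega z_i)\big\}.
$$
This is a function of the two-sided $p$-values. Its mean is $m^{-1}\sum_i\{1+\cos(\omega\theta_i)\}$, and its variance is at most $e^{\omega^2}/m$. Reject everything if $Q\le q$, and nothing otherwise. Choose $m$ with $e^{\omega^2}/(mq^2)\le\min(q,\varepsilon/2)$.

If the proportion of zero effects is at most $q$, so is the FDR. If it is larger, then $\mathbb EQ>2q$, and Chebyshev's inequality bounds the probability of rejecting by $q$.

Now let the effects be independent and uniform on $\{-\varepsilon,\varepsilon\}$. Given the effects, $Q$ has mean zero, so $\mathbb P(\mathcal R=\emptyset)\le\varepsilon/2$. Any guess of a sign is wrong with probability at least $\Phi(-\varepsilon)$, and we conclude as in part (b). ∎

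### C.3 Proof of Theorem 4.3

Under (4.1) the $u_i$ are i.i.d. with density $L\equiv\pi_0+L_++L_-$, where
$$
\pi_0\equiv G(\{0\}),\qquad L_+\equiv\int_{\theta>0}L_\theta\,dG(\theta),\qquad L_-\equiv\int_{\theta<0}L_\theta\,dG(\theta).
$$
By Assumption 2, $L_+$ is nondecreasing and $L_-$ is nonincreasing. Being integrable, both are finite on $(0,1)$.

Let $a\equiv\operatorname{ess\,inf}L$, the identifiable bound on the null proportion studied by Genovese and Wasserman (2004). Lemma A.1, with $g_i=L$ and $n_i=a$, gives
$$
\mathbb E\sum_i\psi_i\,\frac a{L(u_i)}\le q.\tag{C.2}
$$
Given the data, a negative declaration for $i$ is wrong with probability $\{\pi_0+L_+(u_i)\}/L(u_i)$. A positive one is wrong with probability $\{\pi_0+L_-(u_i)\}/L(u_i)$.

(a) Fix $u\in(0,1)$. If $v\ge u$, then $L(v)\ge\pi_0+L_+(u)$. If $v\le u$, then $L(v)\ge\pi_0+L_-(u)$. Therefore
$$
\pi_0+\min\{L_+(u),L_-(u)\}\le a.\tag{C.3}
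$$
So the oracle rule errs with conditional probability at most $a/L(u_i)$, and (C.2) proves the claim.

(b) Taking $u=1/2$ in (C.3), the assumption on $G$ gives $a>0$. Put
$$
\bar L_k\equiv K\int_{I_k}L,\qquad a_K\equiv\min_{1\le k<K}(\bar L_k\vee\bar L_{k+1}).
$$
For $\delta>0$, let $\mathcal E\equiv\{\max_k|KN_k/m-\bar L_k|\le\delta\}$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2K\exp(-2m\delta^2/K^2)$. On $\mathcal E$, the definition of $\hat k$ gives
$$
\bar L_{\hat k}\vee\bar L_{\hat k+1}\le a_K+2\delta .
$$

If $u\le\hat k/K$, monotonicity gives $\pi_0+L_+(u)\le\bar L_{\hat k+1}$. If $u>\hat k/K$, it gives $\pi_0+L_-(u)\le\bar L_{\hat k}$. Thus on $\mathcal E$, the declaration of Algorithm 1 for $i$ errs with conditional probability at most $(a_K+2\delta)/L(u_i)$. By (C.2), every valid procedure satisfies
$$
\mathrm{FDR}_{\rm dir}\le q\,\frac{a_K+2\delta}a+2K\exp(-2m\delta^2/K^2).\tag{C.4}
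$$
With $\delta=m^{-1/8}$, the last term tends to zero.

It remains to show that $\limsup_{K\to\infty} a_K\le a$. Fix $\eta>0$. The set $\{L<a+\eta\}$ has positive measure, and $L$ has at most countably many discontinuities. So this set contains a continuity point of $L$, and hence an open interval. For large $K$ the interval contains two adjacent bins, which gives $a_K\le a+\eta$. The right side of (C.4) does not depend on the procedure, so (b) follows. ∎
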